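# A sharp lengthscale threshold for the replica theory of Gaussian process learning curves on random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Urry and Sollich used replicas to predict the learning curve of Gaussian process regression with a $p$-step random walk kernel on a random graph with given degrees, in the limit where the number of vertices $V$ diverges at fixed $p$. We prove their prediction, for global and local normalisation of the kernel, and find how far it extends when $p$ grows with $V$. At fixed $p$ we bound the finite-size error for every degree sequence; for bounded degrees the bias is $O(1/V)$. For minimum degree at least three there is an explicit threshold $p_c\propto\log V$. Below it the ratio of true to predicted error tends to one, and at larger multiples of $\log V$ it tends to zero. With a positive fraction of vertices of degree one or two, the prediction holds for all $p=O(\log V)$. Finally, Urry and Sollich asked whether their decoupling approximation for the locally normalised kernel is exact. We show that it is exact only in trivial cases.

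## 1. Introduction

A learning curve gives the average error of an inference method as a function of the amount of training data. Statistical physics has supplied many such curves for parametric models [1]. For regression with Gaussian process (GP) priors [2], one usually has only bounds and approximations [3, 4]. Regression on sparse random graphs is an exception, since there the predictions have been expected to be asymptotically exact.

Let $G$ be a graph on $V$ vertices with adjacency matrix $A$ and degree matrix $D$. Put $W=D^{-1/2}AD^{-1/2}$, with zero rows at isolated vertices. For $a\ge2$ and an integer $p\ge1$, the random walk kernel [5] is
$$C=K^{-1/2}C_0K^{-1/2},\qquad C_0=b(W)^p=\sum_{q=0}^pc_qW^q,\qquad b(x)=1-\frac1a+\frac xa, \tag{1}$$
where $K=\operatorname{diag}(\kappa_i)$. *Global normalisation* takes $\kappa_i=\operatorname{tr}C_0/V$, and *local normalisation* takes $\kappa_i=(C_0)_{ii}$. The lengthscale of the kernel is $p/a$.

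Urry and Sollich predicted the learning curve for random graphs with any degree distribution of finite mean, using the cavity method [6, 7] and replicas [8]. These derivations are not rigorous, keep $p$ fixed and give no error estimate. In [7] they estimated that cycles begin to affect the kernel on $d$-regular graphs at $p/a\approx\log V/\log(d-1)$. For local normalisation they evaluated their equations using a further approximation, and left open in [8] whether it is exact.

Our main aim is to determine the range of validity of the replica prediction. Suppose that the degrees have bounded second moment, and that the smallest degree $d_*\ge3$ occurs at a positive fraction of the vertices. We show that, for both normalisations, the prediction is asymptotically exact in relative terms up to
$$p_c=\frac{\log V}{\log(1/\rho)},\qquad \rho=1-\frac1a+\frac{2\sqrt{d_*-1}}{a\,d_*}, \tag{2}$$
and too large by a power of $V$ at larger multiples of $\log V$ (Theorem 2). For cubic graphs with $a=2$ this gives $p_c\approx34.5\log V$, whereas the cycle estimate is $2.9\log V$. The prediction therefore survives long after the range of the kernel exceeds the diameter of the graph. We also prove a finite-size bound for arbitrary degree sequences (Theorem 1) and answer the question about the approximation in the negative (Theorem 3).

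Convergence at fixed $p$ is in the spirit of local weak convergence [9, 10], but locality alone cannot reach (2). We use the polynomial method of Chen, Garza-Vargas, Tropp and van Handel [11], which has also been applied to degree-regular block models [12]. We need a version with one variable for each degree, for nonlinear observables of the kind studied in [13]. It is known that the smallest degree fixes the spectral edge of the limiting tree; see [14] and references there. The scale at which $\rho^p=1/V$ is familiar from $L^\infty$ mixing on Ramanujan graphs [15].

Section 2 defines the learning curve and interprets the replica equations on a tree. Section 3 compares graph and tree, first for global and then for local normalisation. Section 4 contains the three theorems, and section 5 discusses what remains open. Auxiliary proofs are in the appendix.

## 2. Learning curves

Fix degrees $d_1,\dots,d_V$ with even sum $m>0$, empirical distribution $\pi$ and mean $\bar d=m/V$. Unless stated otherwise, $G$ is the configuration model: the $m$ half-edges are paired uniformly at random, and a loop adds 2 to $A_{ii}$. Conditioning on $G$ being simple gives the ensemble of [8].

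As in [8], teacher and student are matched, the noise variance is $\sigma^2>0$, and the numbers of examples $\gamma_i$ at the vertices are independent Poisson variables of mean $\nu>0$. We write $\langle\cdot\rangle$ for the average over the $\gamma_i$ and $\mathbb E$ for the average over graphs. Set $\Lambda=\operatorname{diag}(\gamma_i/\sigma^2)$ and $s=\nu/\sigma^2$. The posterior covariance and the generalisation error are
$$\Sigma=C-C\Lambda^{1/2}(I+\Lambda^{1/2}C\Lambda^{1/2})^{-1}\Lambda^{1/2}C,\qquad \mathcal E(C)=\langle\operatorname{tr}\Sigma\rangle,\qquad \epsilon_G=\frac{\mathcal E(C)}V. \tag{3}$$
We use $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$ for the operator, trace and Frobenius norms. Since $2^{-p}\le(C_0)_{ii}\le1$, both normalisations give $\|C\|\le2^p$.

The following inequalities are proved in appendix A.1.

**Lemma 1.** *Let $C,C'$ be any $V\times V$ covariance matrices.*

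*(a) Raising the precision from $\Lambda$ to $\Lambda'\ge\Lambda$ gives $0\le\Sigma-\Sigma'\le\Sigma(\Lambda'-\Lambda)\Sigma$.*

*(b) $\mathcal E$ is increasing in the semidefinite order, and $\mathcal E(C')\le\mathcal E(C)+2(1+s\|C\|)\|C'-C\|_1$.*

*(c) $\nu\langle\operatorname{tr}\Sigma^2\rangle\le(\sigma^2+\max_iC_{ii})\operatorname{tr}C$.*

*(d) If $C=\Phi\Phi^{T}$ and $C'=\Phi'\Phi'^{T}$ have diagonal entries at most 1, and $\|\Phi-\Phi'\|_F^2\le\beta V$, then $|\mathcal E(C)-\mathcal E(C')|\le c(\nu,\sigma)\beta^{1/4}V$.*

*(e) If $C_{ii}>0$, then $\langle\Sigma_{ii}\rangle\ge C_{ii}^2/(C_{ii}+s(C^2)_{ii})\ge C_{ii}/(1+s\|C\|)$.*

*(f) For $\theta\ge1$, the first two derivatives of $\theta\mapsto\mathcal E(\theta C)$ are at most $2\operatorname{tr}C$ in absolute value. On $\{\|C\|\le L\}$, the map $C\mapsto\partial_\theta\mathcal E(\theta C)|_{\theta=1}$ is $5(1+sL)$-Lipschitz in trace norm.*

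Let $T$ be the Galton–Watson tree whose root $o$ has degree distribution $\pi$ and whose other vertices have degree distribution $\hat\pi(d)=d\pi(d)/\bar d$. Define the kernel on $T$ by (1), with global normaliser $\kappa_\infty=\mathbb E(C_0)_{oo}$. For a GP $f$ with this kernel, put
$$\epsilon_\infty=\mathbb E\langle\operatorname{Var}(f_o\mid\text{all data on }T)\rangle .$$
Configuration models converge locally in probability to the corresponding tree when their degree distributions and mean degrees converge [16, Theorem 4.1]. In particular this holds as $t\to\infty$ for the *$t$-fold sequence*, in which each $d_i$ is repeated $t$ times.

We next check that $\epsilon_\infty$ is the replica prediction. For $u=(h^0,\dots,h^p,\hat h^1,\dots,\hat h^p)$ and $\lambda>0$, define complex symmetric matrices $O$ and $X$ by
$$u^TOu=d\Big[\sum_{q=0}^pc_qh^0h^q+\frac{\kappa(h^0)^2}{\gamma/\sigma^2+\lambda}-2\mathrm i\sum_{q=1}^p\hat h^qh^q\Big],\qquad u^TXu=2\mathrm i\sum_{q=1}^p\hat h^qh^{q-1}.$$
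The self-consistency equation of [8] is the distributional recursion
$$M=\Big(O-\sum_{k=1}^{d-1}XM_kX\Big)^{-1},\qquad d\sim\hat\pi. \tag{4}$$
The error is read off, with $d\sim\pi$, as
$$\lim_{\lambda\to0}\mathbb E\Big\langle\frac1{\gamma/\sigma^2+\lambda}-\frac{d\kappa}{(\gamma/\sigma^2+\lambda)^2}\Big[\Big(O-\sum_{k=1}^dXM_kX\Big)^{-1}\Big]_{00}\Big\rangle, \tag{5}$$
where for $d=0$ the factor $d$ is cancelled first. Iterating (4) from $M=0$ amounts to running it on $T$ cut at a finite depth, with each vertex keeping its degree in $T$.

**Lemma 2.** *Give the vertices of $T$ normalisers $\kappa_j\in[2^{-p},1]$ independent of the inputs. Then all inverses in (4) exist, and (5) is the mean posterior variance at the root of the cut tree. As the depth grows, this converges to the mean posterior variance at $o$ for the kernel $K^{-1/2}C_0K^{-1/2}$ on $T$. The same holds if each $\kappa_j$ depends on the depth but is eventually constant.*

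The proof is in appendix A.2. The choice $\kappa_j=\kappa_\infty$ gives the global prediction of [8]. The exact local equations of [8] are the same recursion with $\kappa_j=(C_0)_{jj}$, computed from auxiliary messages that arrive from all neighbours of $j$. In both cases the iteration converges to $\epsilon_\infty$.

## 3. Finite-size analysis

Call a matrix *admissible* if it is symmetric, has nonnegative entries and has norm at most 1. A *graph polynomial* of degree at most $q$ is a linear combination of functions
$$W\mapsto\sum_{i_1,\dots,i_l}\ \prod_{uv\in E(\Gamma)}W_{i_ui_v}, \tag{6}$$
where $\Gamma$ is a connected multigraph on $\{1,\dots,l\}$ with at most $q$ edges, loops allowed. Graph polynomials are additive over direct sums.

For $n=(n_0,\dots,n_\Delta)$ put $m(n)=n_0+\sum_{d\ge1}dn_d$. When $m(n)$ is even, take $n_d$ vertices of each degree $d\ge1$ and $n_0$ loose half-edges. Pair all half-edges uniformly and discard the pairs that contain a loose one. With the prescribed degrees in $D$, the resulting $W$ is admissible.

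**Lemma 3.** *Let $F$ be a graph polynomial of degree at most $q$ with $|F(W)|\le B\dim W$ for all admissible $W$. Put $f(n)=\mathbb EF(W)$. Then $f_\infty(n)=\lim_tf(tn)/t$ exists, and*
$$|f(n)-f_\infty(n)|\le300B(q+1)^5\Delta^3 .$$

*Proof.* Put $k=q+1$. Expand each entry of $W$ in indicators of pairs of half-edges. A nonzero term with $j$ distinct pairs has probability $\prod_{l=1}^j(m-2l+1)^{-1}$. By connectedness it involves at most $j+1$ distinct vertices, and the number of ways to choose these with given degrees is a product of falling factorials of the $n_d$. Hence, for even $m\ge2q$,
$$f(n)=\frac{P(n)}{Q(m)},\qquad Q(m)=\prod_{l=1}^q(m-2l+1),$$
where $P$ is a polynomial of total degree at most $k$. Since $|f(n)|\le Bm$, we have $|P(n)|\le Bm(n)^k$ at these integer points.

We extend this bound to real points. Let $L=4(\Delta+1)k^2$ and $m_0=4kL\Delta^2$. Take $x\in[0,\infty)^{\Delta+1}$ with $m(x)\ge m_0$, and the cube of side $L$ with lowest corner $(2\lfloor x_d/2\rfloor)_d$. On this cube $|m-m(x)|\le2L\Delta^2\le m(x)/(2k)$. So $|P|\le2Bm(x)^k$ at its points with even coordinates.

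Let $S$ be the maximum of $|P|$ on the cube. Markov's polynomial inequality bounds each partial derivative there by $2k^2S/L$. Every point of the cube is within 1, in each coordinate, of an even point of the cube. Thus $S\le2Bm(x)^k+S/2$, and so $|P(x)|\le4Bm(x)^k$.

Now fix $n$ and $m=m(n)>0$. The function $g(u)=u^kP(n/(um))$ is a polynomial of degree at most $k$, with $g(0)=f_\infty(n)/m$. It is bounded by $4B$ on $[0,1/m_0]$. For $m\ge m_0$, Markov's inequality gives
$$|g(1/m)-g(0)|\le8Bk^2m_0/m .$$
Also $|f(n)/m-g(1/m)|\le B(1-Q(m)/m^q)\le Bq^2/m$. For $m<m_0$ we use $|f-f_\infty|\le2Bm$. The claim follows because $m_0\le32k^3\Delta^3$. ∎

Polynomial approximation (appendix A.3) turns this into a statement about the quantities we need.

**Proposition 4.** *There are absolute constants $k_0,A_0$ with the following property. Let $h:[-1,1]\to[0,\infty)$ and $\varphi:\mathbb R\to\mathbb R$ be smooth and bounded, together with their first $k_0$ derivatives, by $J\ge2$. Put*
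$$H=h(W),\qquad U=\operatorname{diag}\varphi(H_{ii}),\qquad B=(J+\nu+\sigma^{-2})^{A_0}.$$
*Let $F$ be $\operatorname{tr}H$, $\operatorname{tr}U$ or $\mathcal E(UHU)$, and let $F_\infty$ be the mean of the corresponding diagonal entry at the root of $T$. Then $F$ is $B$-Lipschitz in trace norm on admissible matrices, and for every integer $\Delta\ge1$,*
$$|\mathbb EF/V-F_\infty|\le B\big(\Delta^3/V+\pi(d>\Delta)\big). \tag{7}$$

Switching two pairs changes $W$ by at most 8 in trace norm. By Azuma's inequality for uniform pairings [17, Theorem 2.19], every $B$-Lipschitz $F$ therefore satisfies
$$\mathbb P(|F-\mathbb EF|\ge y)\le2\exp\big(-y^2/(64mB^2)\big). \tag{8}$$
For bounded $\bar d$, taking $\Delta=\lceil V^{1/4}\rceil$ in (7) and using (8) gives
$$\mathbb E|F/V-F_\infty|=O(BV^{-1/4}). \tag{9}$$

When $p$ grows with $V$ we make the following assumption.

**(D)** The parameters $a,\nu,\sigma^2$ are fixed. The distribution $\pi$ has bounded second moment and converges to a law $\pi^*$ that gives positive mass to some degree $d\ge2$. The smallest positive degree $d_*$ does not depend on $V$, and $\pi^*(d_*)>0$.

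Put $r=2\sqrt{d_*-1}/d_*$ if $d_*\ge3$, and $r=1$ otherwise. Let $\rho=b(r)$, in agreement with (2).

**Lemma 5.** *On $T$ we have $\|W\|\le r$. For $x>r$, the number $N(x)$ of eigenvalues of $W$ on $G$ above $x$ has mean bounded in terms of $x$ and $d_*$ only.*

*Proof.* Only $d_*\ge3$ needs an argument, and isolated vertices can be ignored. Put $z=\sqrt{d_*-1}$. For a parent $u$ and child $v$, use $2|y_uy_v|\le y_u^2/z+zy_v^2$. For finitely supported $y$ this gives
$$|y^TAy|\le\sum_v\Big(\frac{d_v-1}z+z\Big)y_v^2\le r\sum_vd_vy_v^2 ,$$
which proves the first claim.

For the second, split the half-edges of each vertex, before pairing, into groups with sizes in $[d_*,2d_*-1]$. Regarding the groups as vertices gives a configuration model $G'$ with matrix $W'$. The map $Ze_i=\sum_{u\subset i}\sqrt{d_u/d_i}\,e_u$ is an isometry, and $W=Z^TW'Z$. By interlacing, the eigenvalues in decreasing order satisfy
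$$\lambda_j(W)\le\lambda_j(W'). \tag{10}$$
Choose a smooth $h\ge0$ that vanishes on $[-1,r]$ and equals 1 above $x$. Then $N(x)\le\operatorname{tr}h(W')$. The tree value of this trace is zero by the first claim, so (7) with $\Delta=2d_*$ bounds its mean. ∎

**Lemma 6.** *Assume (D) and $p\le\alpha\log V$ with $\alpha$ fixed. For each $\delta>0$ there is $c>0$ such that, on $T$ and for large $V$,*
$$\mathbb P\big(d_o\ge1,\ (C_0)_{oo}<\rho^pV^{-\delta}\big)\le V^{-c}.$$
*Moreover $\epsilon_\infty\ge V^{-o(1)}$ for both normalisations.*

The proof is in appendix A.4. In the next two subsections, "growing $p$" means that (D) holds and, for fixed $\alpha>0$ and $\eta\in(0,1/4)$,
$$p\le\alpha\log V,\qquad\rho^{-p}\le V^{1-\eta}. \tag{11}$$
Fix a small $\delta>0$ and define $r'>r$ by $b(r')=\rho e^{\delta/\alpha}$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to 1 below $(r+r')/2$ and to 0 above $r'$. With $h=\rho^{-p}b^p\chi$, write
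$$\rho^{-p}C_0=H+R,\qquad H=h(W),\qquad R\ge0. \tag{12}$$
For large $V$, the function $h$ and its first $k_0$ derivatives are at most $V^{2\delta}$ in absolute value. Lemma 5 shows that $R=0$ on $T$, and that on $G$
$$\mathbb E\operatorname{tr}R\le\rho^{-p}\,\mathbb EN\big((r+r')/2\big)=O(V^{1-\eta}). \tag{13}$$
The constants in exponents $O(\delta)$ below are absolute. "With high probability" means with probability tending to one.

### 3.1. Global normalisation

We first treat an arbitrary degree sequence. Let $B$ denote an absolute power of $2^p+\nu+\sigma^{-2}$, which may increase from line to line. Put $\xi=(\Delta^3+\bar d)/V+\pi(d>\Delta)$. We claim that
$$|\mathbb E\epsilon_G-\epsilon_\infty|\le B\xi,\qquad V\epsilon_G\text{ is }B\text{-Lipschitz in }W. \tag{14}$$
The Lipschitz property follows from Lemma 1(b), since $\|C-C'\|_1\le B\|W-W'\|_1$. For the first assertion we may assume $\xi\le1$.

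Let $\theta_G=V/\operatorname{tr}C_0$ and $\theta=1/\kappa_\infty$; both lie in $[1,2^p]$. Applying (7) and (8) to $\operatorname{tr}C_0$ and expanding the reciprocal gives
$$|\mathbb E\theta_G-\theta|\le B\xi,\qquad\mathbb E(\theta_G-\theta)^2\le B\xi .$$
With $F_\theta=\mathcal E(\theta C_0)$, Lemma 1(f) gives
$$V\epsilon_G=F_\theta+(\theta_G-\theta)\,\partial_\theta F_\theta+O\big(V(\theta_G-\theta)^2\big).$$
By (7) with $\varphi\equiv\sqrt\theta$, the mean of $F_\theta$ is within $B\xi V$ of $V\epsilon_\infty$. By Lemma 1(f) and (8), $\partial_\theta F_\theta$ is bounded by $2V$ and has variance at most $Bm\le B\xi V^2$. Write the mean of the second term as a product of means plus a covariance. Both are at most $B\xi V$ in absolute value, which proves (14).

Now let $p$ grow. Put $k=\rho^{-p}\kappa_\infty$ and $k_G=\operatorname{tr}(H+R)/V$, so that $C=(H+R)/k_G$. Lemma 6 gives $k\ge V^{-2\delta}$. By (9) and (13), for small $\delta$, with high probability both $\operatorname{tr}R/V$ and $|k_G-k|$ are at most $V^{-\eta/2}$. Lemma 1(b) then gives
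$$\mathcal E(H/k)-V^{1+O(\delta)-\eta/2}\le\mathcal E(H/k_G)\le\mathcal E(C)\le\mathcal E(H/k)+V^{1+O(\delta)-\eta/2}.$$
No bound on $\|R\|$ is needed here. On $T$ the kernel is exactly $H/k$, so (9) compares $\mathcal E(H/k)/V$ with $\epsilon_\infty$. Taking $\delta$ small in terms of $\eta$, we obtain, for some $c>0$,
$$|\epsilon_G-\epsilon_\infty|\le V^{-c}\quad\text{with high probability.} \tag{15}$$

### 3.2. Local normalisation

Here (14) follows directly from Proposition 4, with $h=b^p$ and with $\varphi(x)=x^{-1/2}$ on $[2^{-p},1]$.

For growing $p$ the difficulty is that some normalisers are far smaller than $\rho^p$. We use Lemma 1(d), whose constant does not involve $\|C\|$. Isolated vertices contribute equally to $\epsilon_G$ and $\epsilon_\infty$ and affect nothing else, so we remove them.

Choose a smooth $\varphi$ that vanishes below $V^{-\delta}/2$ and satisfies $0\le\varphi(x)\le x^{-1/2}$ for $x>0$, with $\varphi(x)=x^{-1/2}$ for $x\ge V^{-\delta}$. Its first $k_0$ derivatives can be taken to be $V^{O(\delta)}$. With $U=\operatorname{diag}\varphi(H_{ii})$, define the $V\times2V$ matrices
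$$\Phi=\operatorname{diag}(H_{ii}+R_{ii})^{-1/2}\,[H^{1/2},R^{1/2}],\qquad\Phi'=U\,[H^{1/2},0].$$
Then $\Phi\Phi^T=C$ and $\Phi'\Phi'^T=UHU$, and all rows have norm at most 1.

If $H_{ii}\ge V^{-\delta}$, the two $i$-th rows are unit vectors with inner product $(H_{ii}/(H_{ii}+R_{ii}))^{1/2}$. Their squared distance is then at most $2V^\delta R_{ii}$. Hence
$$\|\Phi-\Phi'\|_F^2\le2V^\delta\operatorname{tr}R+4\sum_i\zeta(V^\delta H_{ii}), \tag{16}$$
where $\zeta$ is a fixed smooth cutoff with values in $[0,1]$, equal to 1 below 1 and to 0 above 2.

By Lemma 6 with $\delta/2$, the mean of $\zeta(V^\delta H_{oo})$ on $T$ is at most a negative power of $V$. By (9) and (13), for small $\delta$, the mean of (16) is therefore at most $V^{1-c}$ for some $c>0$. Lemma 1(d) and Jensen's inequality give
$$\mathbb E\,|\epsilon_G-\mathcal E(UHU)/V|=O(V^{-c/4}).$$

The same bound on the error per vertex holds for the $t$-fold sequence, uniformly in $t$, if $p$ and the cutoff functions are kept unchanged. Letting $t\to\infty$ and using (7) and (14) shows that the tree value of $\mathcal E(UHU)$ is within $O(V^{-c/4})$ of $\epsilon_\infty$. A last application of (9), to $\mathcal E(UHU)$, proves (15) for local normalisation.

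## 4. Results

Combining (14) with (8) gives the finite-size bound.

**Theorem 1.** *There is an absolute constant $A_1$ such that the following holds with $B=(2^p+\nu+\sigma^{-2})^{A_1}$. For every degree sequence, both normalisations, every integer $\Delta\ge1$ and every $y>0$,*
$$|\mathbb E\epsilon_G-\epsilon_\infty|\le B\Big(\frac{\Delta^3+\bar d}V+\pi(d>\Delta)\Big),\qquad\mathbb P(|\epsilon_G-\mathbb E\epsilon_G|\ge y)\le2e^{-Vy^2/(B\bar d)}.$$

At fixed $p$ the bias is thus $O(1/V)$ for bounded degrees, and $O(V^{-1/4})$ if only the mean degree is bounded.

Theorem 1 contains the prediction of [8]. Suppose that $p$ is fixed, that $\pi\to\pi^*$, and that $\bar d$ converges to the mean of $\pi^*$, which is finite and positive. Then $G$ is simple with probability $e^{-o(V)}$ [18, section 5], so exponential concentration survives the conditioning. Also $\epsilon_\infty$ is continuous along such sequences (appendix A.3). For uniform simple graphs, $\epsilon_G$ therefore converges in probability and in mean to the replica value for $\pi^*$.

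Our main result lets the lengthscale grow. Define $p_c$ by (2) if $d_*\ge3$, and put $p_c=\infty$ otherwise.

**Theorem 2.** *Assume (D). Let $G$ be the configuration model or the uniform simple graph with the given degrees.*

*(i) Suppose $p=O(\log V)$ and $\limsup p/p_c<1$. Then there is $c>0$ such that, for both normalisations, with high probability*
$$|\epsilon_G/\epsilon_\infty-1|\le V^{-c}.$$

*(ii) Suppose all degrees are at least 3, $p=O(\log V)$ and $\liminf p/p_c>1$. Then there is $c>0$ such that, for both normalisations, with high probability*
$$\epsilon_G/\epsilon_\infty\le V^{-c}.$$

*(iii) If $d_*=1$, then for global normalisation $\sup_{p\ge1}|\epsilon_G/\epsilon_\infty-1|\to0$ in probability.*

*Proof.* Since $\sum d_i^2=O(\sum d_i)$, the probability that $G$ is simple stays away from zero [19]. It is therefore enough to treat the configuration model.

(i) The hypotheses imply (11). Divide (15) by the bound $\epsilon_\infty\ge V^{-o(1)}$ of Lemma 6.

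(ii) Choose $x>r$ and $\eta>0$ with $b(x)^p\le V^{-1-\eta}$ for large $V$. The unit vector $(\sqrt{d_i/m})_i$ is an eigenvector of $C_0$ with eigenvalue 1, so every normaliser is at least $1/m$. Hence $C$, and therefore also $\Sigma\le C$, has at most $N(x)$ eigenvalues above $\bar dV^{-\eta}$. By Cauchy–Schwarz, Lemma 1(c) and $\operatorname{tr}C=V$,
$$\epsilon_G\le\bar dV^{-\eta}+\Big(\frac{N(x)\,(\sigma^2+\max_iC_{ii})}{\nu V}\Big)^{1/2}. \tag{17}$$

For local normalisation $C_{ii}=1$. For global normalisation, $\operatorname{tr}C_0\ge1$ gives
$$C_{ii}/V\le(C_0)_{ii}\le d_i/m+b(\lambda_2(W))^p .$$
A configuration model on $n$ vertices with all degrees in $[3,n^{0.02}]$ has conductance bounded below with high probability [20, section 5]. Apply this to the split graph $G'$ of Lemma 5. Cheeger's inequality and (10) show that $\lambda_2(W)$ is bounded away from 1 with high probability. Since $\max_id_i=O(\sqrt V)$ and $p\ge p_c$, we get $\max_iC_{ii}\le V^{1-c}$ for some $c>0$.

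In both cases Lemma 5 now shows that (17) is at most a negative power of $V$ with high probability. On the other hand $\epsilon_\infty\ge V^{-o(1)}$ by Lemma 6.

(iii) Let $\kappa^*(p)=\mathbb E(C_0)_{oo}$ for the tree with degree law $\pi^*$. As $p\to\infty$, $(C_0)_{oo}$ decreases to $d_o/\sum_jd_j$ on a finite tree with at least one edge, and to zero otherwise. Since $\pi^*(1)>0$, the limit $\kappa^*$ of $\kappa^*(p)$ is positive.

On $G$, for $d_i\ge1$, the entry $(C_0)_{ii}$ is at least $d_i$ divided by the total degree of the component of $i$. Fix $p_0$. By local convergence, with high probability and simultaneously for all $p\ge p_0$,
$$\kappa^*-o(1)\le\frac{\operatorname{tr}b(W)^p}V\le\frac{\operatorname{tr}b(W)^{p_0}}V\le\kappa^*(p_0)+o(1).$$
The matrix $b(W)^{p_0}-b(W)^p$ is positive semidefinite, and the normalised kernels have norm at most $2/\kappa^*$. Lemma 1(b) gives
$$\sup_{p\ge p_0}|\epsilon_G(p)-\epsilon_G(p_0)|\le c\,(\kappa^*(p_0)-\kappa^*)+o(1),$$
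with $c$ independent of $p_0$. Passing to the limit along $t$-fold sequences gives the same bound for $\epsilon_\infty$. Apply Theorem 1 to each $p\le p_0$, and then let $p_0\to\infty$. This shows that $\sup_p|\epsilon_G-\epsilon_\infty|\to0$ in probability. Finally, Lemma 1(e) gives $\epsilon_\infty\ge(1+2s/\kappa^*)^{-1}$ for all $p$. ∎

We turn to the approximation for local normalisation. To close their equations, Urry and Sollich [8, section 3.2] draw the auxiliary message that a vertex receives from its parent independently of everything else. Auxiliary messages obey (4) with $\kappa=1$ and $\gamma=0$, so by Lemma 2 they compute diagonal entries of $C_0$.

The approximation therefore replaces $\kappa_j=(C_0)_{jj}$, for each $j\ne o$, by the value $\tilde\kappa_j$ obtained when the branch through the parent of $j$ is exchanged for an independent Galton–Watson branch. At the root $\tilde\kappa_o=\kappa_o$. By Lemma 2, iterating the approximate equations from zero messages gives a limit $\epsilon_{\rm app}$. This is the mean posterior variance at $o$ with normalisers $\tilde\kappa_j$.

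**Theorem 3.** *Let $\pi$ be any degree distribution with finite positive mean, and use local normalisation. If $p=1$, or if $\pi$ has only one positive degree in its support, then $\epsilon_{\rm app}=\epsilon_\infty$. In every other case, as $\nu\to0$,*
$$\epsilon_\infty-\epsilon_{\rm app}=\frac{\sigma^2g(\sigma^2)}{(1+\sigma^2)^2}\,\nu+O(\nu^{3/2})$$
*with $g$ strictly increasing. The approximation then has the wrong initial slope at every noise level, with at most one exception.*

*Proof.* In the two special cases $\tilde\kappa_j=\kappa_j$ for all $j$.

In general, work on a cut tree with either set of normalisers. Differentiating the Poisson weights gives
$$-\partial_\nu\langle\Sigma_{oo}\rangle=\Big\langle\sum_j\frac{\Sigma_{oj}^2}{\Sigma_{jj}+\sigma^2}\Big\rangle .$$
The sum differs from its value at $\Sigma=C$ by at most
$$2\sigma^{-2}\|C\|\,\|(C-\Sigma)e_o\|+\sigma^{-4}\sum_jC_{oj}^2(C-\Sigma)_{jj}.$$
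Lemma 1(a) gives $\langle(C-\Sigma)_{jj}\rangle\le s\|C\|^2$. Also $\|(C-\Sigma)e_o\|^2\le\|C\|(C-\Sigma)_{oo}$. The mean difference is thus $O(\sqrt\nu)$, uniformly in the tree and the depth.

Integrate in $\nu$ and let the depth diverge. With $w_j=(C_0)_{oj}^2/(\kappa_o\kappa_j)$ and $z_j=\tilde\kappa_j/\kappa_j$,
$$\epsilon_{\rm app}=1-\nu\,\mathbb E\sum_j\frac{w_j}{1+\sigma^2z_j}+O(\nu^{3/2}).$$
The same formula with $z_j=1$ gives $\epsilon_\infty$. The stated expansion follows, with
$$g(x)=\mathbb E\sum_jw_j\frac{(1-z_j)(1+x)}{1+xz_j},\qquad g'(x)=\mathbb E\sum_jw_j\frac{(1-z_j)^2}{(1+xz_j)^2}.$$
Differentiation is allowed because $\sum_jw_j\le4^p$ and $2^{-p}\le z_j\le2^p$.

For a child $j$ of the root we have $w_j>0$, so it remains to show that $z_j\neq1$ with positive probability. Let $d<d'$ be positive degrees in the support of $\pi$, so that $d'\ge2$. Put $n=\lfloor p/2\rfloor\ge1$. With positive probability, all vertices within distance $n$ of $j$ have degree $d'$, and the same holds after the exchange except that one vertex $v$ at distance $n$ has degree $d$.

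The only closed walk from $j$ of length at most $p$ that visits $v$ goes straight there and back. Its contribution to $(C_0)_{jj}$ is a positive multiple of $1/d_v$, and all other contributions are unchanged. On this event $\tilde\kappa_j>\kappa_j$. ∎

## 5. Conclusions

We have proved the replica prediction for GP learning curves on random graphs, with finite-size bounds for both normalisations. For minimum degree at least three, it remains valid until the tree return probability, of order $\rho^p$ up to subexponential factors, falls to $1/V$. Beyond that point a bounded number of modes carry almost all the prior variance, and learning is much faster than predicted. To leading order, the threshold depends on the degree distribution only through the smallest degree.

The two ensembles simulated in [8] have leaves and finite second moments. For such degree distributions the prediction holds for all $p=O(\log V)$ with local normalisation, and for all $p$ with global normalisation. The decoupled local equations, although numerically accurate in [8], are not exact.

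Several questions remain. We have not described the window around $p_c$, nor the regime $p\gg\log V$ outside Theorem 2(iii). Our bounds require $\sigma^2>0$ and a matched model. Lemma 3 does not use the matched assumption, so it may also be useful for the problem of mismatch raised in [8].

## Appendix A. Details of the analysis

### A.1. Posterior inequalities

We prove Lemma 1.

(a) Apply (3) with prior $\Sigma$ and precision $\Lambda'-\Lambda$.

(b) Monotonicity follows from $\Sigma=(C^{-1}+\Lambda)^{-1}$ and continuity. Put $Y=I-\Sigma\Lambda=(I+C\Lambda)^{-1}$. Since $\Sigma\le C$ and $\Lambda^{1/2}\Sigma\Lambda^{1/2}\le I$,
$$\|\Sigma\Lambda u\|^2\le\|C\|\,u^T\Lambda u,\qquad\langle Y^TY\rangle\le2(1+s\|C\|)I. \tag{A.1}$$
Under the prior $C'$, the estimator that is optimal for $C$ has error covariance $\Sigma+Y(C'-C)Y^T$. This dominates the posterior covariance for $C'$. Take traces and use (A.1).

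(c) One more example at $j$ lowers $\operatorname{tr}\Sigma$ by $(\Sigma^2)_{jj}/(\Sigma_{jj}+\sigma^2)$. Hence
$$-\partial_\nu\mathcal E\ge\frac{\langle\operatorname{tr}\Sigma^2\rangle}{\sigma^2+\max_iC_{ii}}.$$
The right side is nonincreasing in $\nu$. Integrate from 0, where $\mathcal E=\operatorname{tr}C$.

(d) We may assume $0<\beta\le1$. For $0\le\lambda\le1$ let
$$L_C(\lambda)=V^{-1}\langle\log\det(I+(\Lambda+\lambda)C)\rangle .$$
Then $L_C'(0)=\mathcal E(C)/V$ and $L_C''(\lambda)=-V^{-1}\langle\operatorname{tr}\Sigma_\lambda^2\rangle$, where $\Sigma_\lambda\le\Sigma$ is the posterior covariance at precision $\Lambda+\lambda$. By (c), $|L_C''|\le(1+\sigma^2)/\nu$.

The log-determinant is the sum of $\log(1+x^2)$ over the singular values $x$ of $(\Lambda+\lambda)^{1/2}\Phi$, and this function is 1-Lipschitz. Mirsky's inequality for singular values and Cauchy–Schwarz give $|L_C-L_{C'}|\le\sqrt{(s+1)\beta}$. Comparing difference quotients,
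$$\frac{|\mathcal E(C)-\mathcal E(C')|}V\le\frac{2\sqrt{(s+1)\beta}}\lambda+\frac{(1+\sigma^2)\lambda}\nu .$$
Take $\lambda=\beta^{1/4}$.

(e) The vector $f-f_iCe_i/C_{ii}$ is independent of $f_i$. Revealing it can only lower the posterior variance, and leaves $f_i$ with precision $C_{ii}^{-1}+\sum_j\Lambda_{jj}C_{ij}^2/C_{ii}^2$. Apply Jensen's inequality, and then $C^2\le\|C\|C$. This argument also applies on $T$.

(f) By the spectral theorem, $\mathcal E(\theta C)=\int\theta(1+\theta x)^{-1}\mu(\mathrm dx)$ for a measure $\mu$ on $[0,\infty)$ of mass $\operatorname{tr}C$. This gives the derivative bounds.

A variation $\dot C$ changes $\Sigma$ by $Y\dot CY^T$. So the derivative at $\theta=1$ is $\langle\operatorname{tr}(\Sigma-\Sigma\Lambda\Sigma)\rangle$, and its gradient in $C$ is $\langle Y^T(I-\Lambda\Sigma-\Sigma\Lambda)Y\rangle$. Now $\Lambda^{1/2}Y=(I+\Lambda^{1/2}C\Lambda^{1/2})^{-1}\Lambda^{1/2}$, so $Y^T\Lambda Y\le\Lambda$. By (A.1), the quadratic form of the gradient at a unit vector $u$ has absolute value at most
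$$\langle2\|Yu\|^2+\|\Sigma\Lambda Yu\|^2\rangle\le4+5s\|C\|.\qquad∎$$

### A.2. The replica recursion

We prove Lemma 2 by reversing the linearisation of [8]. For a finite subtree $S$, let $A_S$ and $W_S$ be the restrictions of $A$ and $W$, and put $\mathcal M=\bigoplus_{j\in S}O_j+A_S\otimes X$. Multiply $\mathcal M$ on both sides by $D^{-1/2}$, and consider the linear system with a source $y$ in the $h^0$ components only. Its equations give, in turn,
$$h^q=W_S^qh^0,\qquad\mathrm i\hat h^q=\tfrac12\sum_{k\ge q}c_kW_S^{k-q}h^0,\qquad\big(b(W_S)^p+K(\Lambda+\lambda)^{-1}\big)h^0=y .$$
The last matrix is positive definite, so $\mathcal M$ is invertible for every $S$. By the Schur complement formula, the root blocks of the inverses exist and obey (4).

The expression averaged in (5) is consequently the $(o,o)$ entry of
$$(\Lambda+\lambda)^{-1}-(\Lambda+\lambda)^{-1}\big(C_S+(\Lambda+\lambda)^{-1}\big)^{-1}(\Lambda+\lambda)^{-1},$$
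where $C_S=K^{-1/2}b(W_S)^pK^{-1/2}$. This is the posterior covariance at precision $\Lambda+\lambda$. It is bounded by $2^p$, so we may let $\lambda\to0$ inside the average.

To let the depth diverge, first replace each $\gamma_j$ by $\min(\gamma_j,\ell)$. All operators are then uniformly bounded, (3) holds on $T$, and the inverse in (3) is a uniform limit of polynomials. The $(o,o)$ entry of each polynomial approximation is eventually independent of the depth. This proves convergence for fixed $\ell$.

By Lemma 1(a), conditioning on the capped counts, removing the cap changes $\langle\Sigma_{oo}\rangle$ on any cut tree by at most $4^p\sigma^{-2}\langle\gamma-\ell\mid\gamma\ge\ell\rangle$. For Poisson $\gamma$ this tends to zero as $\ell\to\infty$. On $T$ itself the cap is removed by martingale convergence. ∎

### A.3. Polynomial approximation

We prove Proposition 4. Extend $h$ to $\mathbb R$, at the cost of a constant factor in $J$. Let $Z,Z'$ be self-adjoint with norm at most $L$, where $L\ge1$. Then
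$$\|\psi(Z)-\psi(Z')\|\le cL\|\psi\|_{C^3}\|Z-Z'\| \tag{A.2}$$
in both operator and trace norm. To see this, cut $\psi$ off smoothly outside $[-L,L]$ and apply $\|e^{\mathrm itZ}-e^{\mathrm itZ'}\|\le|t|\,\|Z-Z'\|$ in its Fourier integral. Taking the diagonal contracts both norms. The Lipschitz claim now follows from (A.2) and Lemma 1(b).

Next we construct graph polynomials $F_q$ of degree at most $q$ with
$$|F(W)-F_q(W)|\le Bq^{-6}\dim W\quad\text{for all admissible }W. \tag{A.3}$$
We treat $F=\mathcal E(C)$ with $C=UHU$; the other two cases are intermediate steps. Let $\ell\ge\ell_0=c(J+\nu+\sigma^{-2})$ be an integer, where $c$ is a large constant. Then $\|C\|\le\ell^3$.

Cap the $\gamma_i$ at $\ell$. By Lemma 1(a) and the Poisson tail bound, this changes $F$ by at most $\ell^7e^{-\ell}\dim W$. Now $\|\Lambda^{1/2}C\Lambda^{1/2}\|\le\ell^5$. Write the inverse in (3) as $\omega(\Lambda^{1/2}C\Lambda^{1/2})$, where $\omega$ is a fixed smooth function, bounded with all its derivatives, that equals $(1+x)^{-1}$ for $x\ge0$.

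By Jackson's theorem, $h$, $\varphi$ and $\omega$ can be approximated on $[-2\ell^5,2\ell^5]$ by polynomials of degree $\ell^6$, with error $O(\ell^{1-k_0})$. Substitute these in turn. By (A.2), each of the boundedly many operations multiplies the error by an absolute power of $\ell$. For a large enough absolute $k_0$, all arguments stay in the interval, and we obtain an approximation of $\Sigma$ with operator norm error at most $\ell^{-114}$. Its degree in the entries of $W$ is at most $\ell^{19}$.

The trace of this approximation is a combination of sums (6), with additional factors depending on the $\gamma_{i_u}$. The average of those factors depends only on which indices coincide, so it is a combination of products of Kronecker deltas. Each delta merges two vertices of $\Gamma$ and preserves connectedness. The averaged trace is therefore a graph polynomial. Take $\ell=\lfloor q^{1/19}\rfloor$ when this is at least $\ell_0$, and $F_q=0$ otherwise. This proves (A.3) for a large enough $A_0$.

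The same approximations apply at the root of $T$, where the cap is removed by martingale convergence. The diagonal entries of the approximants are bounded functions of a finite neighbourhood. Local convergence therefore gives $\mathbb EF/(tV)\to F_\infty$ along the $t$-fold sequence. By (A.3), $F_\infty$ is also a uniform limit of means of bounded local functions, so it is continuous when $\pi$ and $\bar d$ converge. The same holds for $\epsilon_\infty$, using Lemma 1(f) for the global normaliser.

Finally, set to zero the rows and columns of vertices of degree above $\Delta$. This changes $W$ by a matrix of rank at most $2V\pi(d>\Delta)$ and norm at most 2. So $F/V$ changes by at most $4B\pi(d>\Delta)$, and likewise for each $t$-fold sequence. By additivity, the zeroed and isolated vertices contribute the same amount per vertex for all $t$. What remains is the model of Lemma 3, with the half-edges of the zeroed vertices loose.

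Apply Lemma 3 to $F_1$ and to $F_{2q}-F_q$ for $q=1,2,4,\dots$. By (A.3) the errors sum to
$$O\Big(B\Delta^3\sum_{q=1,2,4,\dots}q^5q^{-6}\Big)=O(B\Delta^3).$$
Increasing $A_0$ gives (7). ∎

### A.4. Prior variances on the tree

We prove Lemma 6. First choose a finite *pattern*: a rooted subtree with prescribed degrees in the support of $\pi^*$, entered through one half-edge. We require it to support a unit vector $\psi$ with
$$\psi^Tb(W)\psi\ge\rho e^{-\delta/(3\alpha)}. \tag{A.4}$$
For $d_*\ge2$, take $n$ generations in which all degrees are $d_*$, with $n$ large. The top eigenvalue of $W$ restricted to them is $r\cos(\pi/(n+1))$. For $d_*=1$, take a large finite tree with degrees 1 and $d\ge2$, attached only through its entry half-edge. There the vector $(\sqrt{d_i})_i$ has Rayleigh quotient $1-1/\sum_id_i$ for $W$. Let $L$ be the number of vertices in the pattern.

Suppose $d_o\ge1$, and explore $T$ from $o$ in at most $\ell=\lfloor c_1\log V\rfloor$ trials. In each trial, choose an unexplored half-edge and reveal the degrees behind it, parents before children. Stop the trial when a degree disagrees with the pattern or the pattern is complete. Given the past, each trial succeeds with probability at least a constant $c_2>0$. If no unexplored half-edge remains, the whole tree has been revealed, and its top eigenvector satisfies (A.4).

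Except with probability $(1-c_2)^\ell$, the revealed set $S$ therefore supports a vector satisfying (A.4). It is connected, contains $o$, and has at most $1+L\ell$ vertices.

The non-root degrees, in the order revealed, are independent with law $\hat\pi$, whose mean is bounded by (D). For small $c_1$, the product $\Pi=\prod_{v\in S}ad_v$ thus has mean at most $V^{\delta/12}$. Hence $\Pi\le V^{\delta/6}$ except with probability $V^{-\delta/12}$.

On these two events, Jensen's inequality gives
$$\sum_{j\in S}(C_0)_{jj}\ge\psi^TC_0\psi\ge\rho^pV^{-\delta/3}.$$
Let $j$ give the largest term, and let $k$ be its distance from $o$. The operator $b(W)$ has nonnegative entries and spectrum in $[0,1]$. So, for large $V$,
$$(C_0)_{oo}\ge\big(b(W)^{p+2k}\big)_{oo}\ge\big(b(W)^k\big)_{oj}^2\,(C_0)_{jj}\ge\frac{\rho^pV^{-\delta/3}}{\Pi^2|S|}\ge\rho^pV^{-\delta}.$$
This proves the first claim.

Call $j$ *good* if $(C_0)_{jj}\ge\rho^pV^{-\delta}$. The root is good with probability at least a constant $c_3>0$. By Lemma 5, $\|C_0\|\le\rho^p$ on $T$. For global normalisation this gives $\|C\|\le V^\delta/c_3$, and Lemma 1(e) yields $\epsilon_\infty\ge(1+sV^\delta/c_3)^{-1}$.

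For local normalisation, the mass transport principle for $T$ [9] allows us to exchange $o$ and $j$:
$$\mathbb E\big[1_{o\text{ good}}\,(C^2)_{oo}\big]=\mathbb E\sum_{j\text{ good}}C_{oj}^2\le\rho^{-p}V^\delta\,\mathbb E\frac{(C_0^2)_{oo}}{(C_0)_{oo}}\le V^\delta .$$
Thus $(C^2)_{oo}\le2V^\delta/c_3$ with probability at least $c_3/2$. Lemma 1(e) again bounds $\epsilon_\infty$ below by a constant times $V^{-\delta}$. Since $\delta$ is arbitrary, $\epsilon_\infty\ge V^{-o(1)}$. ∎
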